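# How Much Generalization Does Offline Reinforcement Learning Need? Minimax Exponents for Deterministic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning (RL), actions outside the data are usually seen as an optional risk, taken in the hope of beating the in-sample optimal policy. We show that they can be necessary merely to match it. We study smooth, deterministic, fully actuated systems of fixed dimension at least two, with Lipschitz constant $L>1/\gamma$. The data are noiseless and cover all states and in-sample actions uniformly. In the worst case, a learner whose policy stays in-sample needs exponentially many samples in the horizon. Polynomially many suffice once the policy may leave the data by any fixed distance $\epsilon>0$, with any fixed probability $\lambda>0$ per step. This upper bound extends to locally controllable systems, and it is attained by a pessimistic, model-based form of the Doubly Mild Generalization (DMG) operator. For fully actuated systems we determine the minimax exponent in both $\epsilon$ and $\lambda$. At fixed $\epsilon$, a one-step prediction error $\eta$ costs regret $\eta^{\min\{1,\alpha\}+o(1)}$, where $\gamma(1-\lambda)L^\alpha=1$. We also treat worst-case generalization, where an unseen action is only guaranteed to shrink a tracking error by a factor $\theta$. With finitely many logged actions and dimension at least three, the sample complexity then changes from exponential to polynomial at $\lambda=\log L/\log(L/\theta)$.

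## 1 Introduction

Offline RL builds a controller from logged transitions, with no chance to test it before deployment. Predictions for actions that were never logged can be badly wrong. A standard defense is to use only actions in the support of the data, and to aim for the best policy of that kind, the *in-sample optimal policy* [2, 3].

Mao et al. [1] argue that this is too cautious. Their DMG operator gives weight $\lambda$ to the best action within distance $\epsilon$ of the data, and weight $1-\lambda$ to the best in-sample action. They prove that DMG does no worse than the in-sample optimum if generalization is perfect, and loses little if it is not. Their worst-case bounds, however, are best when there is no generalization at all. Their performance bound also requires transition probabilities that are Lipschitz in the action, which rules out deterministic systems such as simulated robots. It remains unclear whether generalization is ever needed, and how much of it.

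This work answers both questions for deterministic control. An unstable system can turn a model error $\eta$ into an error $L^t\eta$ after $t$ steps. A policy confined to the actions of the benchmark may have no way to cancel it. Small and occasional steps outside the data can cancel it, and the DMG operator is exactly the Bellman operator for policies that may take such steps.

For smooth, fully actuated systems and uniformly covering data, we prove that in-sample policies need exponentially many samples in the horizon (Theorem 1). We then give a dimension-free guarantee for pessimistic DMG, which needs an accurate model only near a trajectory that can be tracked (Theorem 2). The same method gives polynomial sample complexity, in fixed dimension, for smooth locally controllable systems and every $\lambda>0$ (Theorem 3). Under full actuation its exponent is minimax optimal in both $\epsilon$ and $\lambda$ (Theorem 4). Finally, when predictions off the data have only a bounded relative error, we find the exact threshold on $\lambda$ (Theorem 5).

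## 2 Preliminaries

**RL.** The state space is $\mathcal S=[-1,1]^d$ and the action space is $\mathcal A=[-2,2]^m$. The dynamics $s'=f(s,a)$ and the reward $r(s,a)\in[0,1]$ are deterministic and unknown. The discount is $\gamma<1$, and $H=1/(1-\gamma)$ is the horizon. Policies may be randomized and depend on the history. We write $V^\pi$ for the value function and $J(\pi)=\mathbb E_{s\sim d_0}V^\pi(s)$. Norms are Euclidean.

**Offline RL.** The behavior policy has a known support $\mathcal A_0\subseteq[-1,1]^m$ of one of two kinds:

- a finite set with at least two points, in which case we put $D=d$;
- the whole cube $[-1,1]^m$, in which case we put $D=d+m$.

The dataset has $n\ge2$ tuples $(s,a,r(s,a),f(s,a))$, where the pairs $(s,a)$ are independent and uniform on $\mathcal S\times\mathcal A_0$. The in-sample optimal policy $\pi^*_{\rm In}$ is the best policy with actions in $\mathcal A_0$.

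Let $\Delta(a)=\operatorname{dist}(a,\mathcal A_0)$ and $\mathcal A_\epsilon=\{a:\Delta(a)\le\epsilon\}$. We take $0<\epsilon\le\epsilon_0$ for a fixed $\epsilon_0\le1$. If $\mathcal A_0$ is finite, $\epsilon_0$ is less than half the distance between any two of its points.

**Standing conditions.** For $a\in\mathcal A_0$, the map $f(\cdot,a)$ is $L$-Lipschitz. The reward is $K$-Lipschitz, and $K\ge L>1/\gamma$. We fix an integer smoothness order $k\ge2$ and put
$$\eta_n=n^{-k/D}.$$
Up to logarithms, this is the accuracy with which a $C^k$ function can be learned from the data. The lower bounds assume that $K$ exceeds a constant depending on $d,m,k,L$. Constants $c,C>0$ may depend on the fixed problem parameters and on $\lambda$. They never depend on $n$ or $\epsilon$, and they depend on $\gamma$ only where stated.

## 3 The Generalization That Offline RL Needs

Section 3.1 shows what it costs to stay in-sample. Section 3.2 introduces pessimistic DMG and its basic guarantee. Sections 3.3 and 3.4 give minimax exponents under smooth and under worst-case generalization. Section 3.5 summarizes the algorithm. All proofs are in Appendix A.

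### 3.1 The Cost of Non-generalization

**Definition 1 (Mild policy).** A policy is *$(\epsilon,\lambda)$-mild* if, after every history, its action lies in $\mathcal A_\epsilon$, and lies outside $\mathcal A_0$ with probability at most $\lambda$. For a class $\mathcal F$ of systems, the minimax regret is
$$\mathcal R_n(\mathcal F;\epsilon,\lambda)=\inf_{\hat\pi}\ \sup_{(f,r)\in\mathcal F,\ d_0}\ \mathbb E\big[J(\pi^*_{\rm In})-J(\hat\pi)\big],$$
where the infimum is over all learners that output an $(\epsilon,\lambda)$-mild policy.

The benchmark is the same for all $\epsilon$ and $\lambda$. Taking $\lambda=0$ gives the support constraint. Among the action distributions allowed by Definition 1, the largest expectation of a function $Q$ is
$$\lambda\max_{\mathcal A_\epsilon}Q+(1-\lambda)\max_{\mathcal A_0}Q,$$
which is the DMG target of [1].

**Definition 2 (Smooth controllable systems).** The class $\mathcal F_p$ consists of the systems with two properties.

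1. The derivatives of $f$ and $r$ of orders $1,\dots,k$ have norm at most $K$.
2. Let $F(s,\mathbf a)$ be the state reached from $s$ by a sequence $\mathbf a$ of $p$ actions. For all $s$ and all $\mathbf a\in\mathcal A_0^p$, the Jacobian $\partial_{\mathbf a}F(s,\mathbf a)$ has a right inverse of norm at most $K$.

Systems in $\mathcal F_1$ are fully actuated. Larger $p$ allows $m<d$.

All our rates are expressed through one equation. For $\lambda,\theta\in[0,1)$, let $\alpha_{\lambda,\theta}$ be the positive root of
$$\gamma\big[(1-\lambda)L^\alpha+\lambda\theta^\alpha\big]=1.\tag{1}$$
The left side is convex, is below $1$ near $\alpha=0$, and tends to infinity, so the root is unique. We abbreviate
$$\alpha_\lambda=\alpha_{\lambda,0}=\frac{-\log(\gamma(1-\lambda))}{\log L}.$$
Note that $\alpha_0<1$ and $\alpha_0\le\alpha_{\lambda,\theta}$.

**Theorem 1 (In-sample lower bound).** Let $m\ge d\ge2$. Then
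$$\mathcal R_n(\mathcal F_1;\epsilon,0)\ge cH\,\eta_n^{\alpha_0}.$$
In particular, regret below $cH/2$ requires $n\ge 2^{(D/k)(H-1)\log L}$.

Unless the dataset is exponentially large, an in-sample learner therefore loses a constant fraction of the available return on some system. This happens although the data are noiseless and cover every action that the benchmark can take.

### 3.2 Pessimistic Doubly Mild Generalization

We allow the learner several hypotheses about what unseen actions do.

**Assumption 1 (Generalization).** The learner has continuous models $f_1,\dots,f_M:\mathcal S\times\mathcal A_\epsilon\to\mathcal S$, continuous functions $\hat r$ and $w\ge0$, and a number $\kappa\in[0,2K]$. On $\mathcal S\times\mathcal A_\epsilon$,
$$|\hat r-r|\le w+2K\Delta,\qquad \|f_j-f\|\le w+2K\Delta\quad\text{for every }j,$$
and $\|f_{j^*}-f\|\le w+\kappa\Delta$ for at least one unknown index $j^*$.

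Here $w$ is the in-sample error, and $\kappa$ is the extra error per unit of distance from the data. The case $M=1$ is a single learned model.

Put $\underline r=(\hat r-w-2K\Delta)_+$. Let $U(s,j,a)$ be the set of the following pairs, with $s'\in\mathcal S$:

- $(s',j)$, if $\|s'-f_j(s,a)\|\le w(s,a)+\kappa\Delta(a)$;
- $(s',j+1)$, if $j<M$ and $\|s'-f_j(s,a)\|\le w(s,a)+2K\Delta(a)$.

**Definition 3 (Pessimistic DMG operator).** For a continuous function $V(s,j)$, let
$$Q_V(s,j,a)=\underline r(s,a)+\gamma\min_{U(s,j,a)}V,$$
$$\mathcal TV(s,j)=\lambda\max_{a\in\mathcal A_\epsilon}Q_V(s,j,a)+(1-\lambda)\max_{a\in\mathcal A_0}Q_V(s,j,a).$$

Let $\hat V$ be the fixed point. The policy $\hat\pi$ starts with $j=1$. At each step it plays the first maximizer with probability $\lambda$ and the second otherwise. It increases $j$ by one whenever the observed next state is farther than $w+\kappa\Delta$ from the prediction of $f_j$. This policy is $(\epsilon,\lambda)$-mild, and it is stationary and Markov if $M=1$.

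**Lemma 1 (Contraction and no overestimation).** Under Assumption 1, $\mathcal T$ is a $\gamma$-contraction on continuous functions, and $V^{\hat\pi}(s)\ge\hat V(s,1)$ for every $s$. The same bound holds for the policy that always plays the first maximizer.

Now fix any trajectory $x_{t+1}=f(x_t,a_t)$ with all $a_t\in\mathcal A_0$, and let $R=\sum_t\gamma^tr(x_t,a_t)$. The learner does not know this trajectory.

**Assumption 2 (Coverage and correctability).** There are $\eta>0$ and $\theta\in(0,1)$ such that, for every $t$ and every state $s$ with $e=\|s-x_t\|\le\epsilon/K$:

1. $w(s,a)\le\eta$ whenever $\|a-a_t\|\le\epsilon$;
2. for each $j$, some action $a$ with $\|a-a_t\|\le Ke$ satisfies
$$\|f_j(s,a)-x_{t+1}\|+\kappa\|a-a_t\|\le\theta e+\eta.$$

The second condition says that a small change of action shrinks the tracking error by a factor $\theta$, after paying for generalization error.

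**Theorem 2 (Performance).** Suppose that Assumptions 1 and 2 hold, and that $\alpha\in(0,1]$ satisfies $(1-\lambda)L^\alpha+\lambda\theta^\alpha\le1$. Then
$$R-V^{\hat\pi}(x_0)\le R-\hat V(x_0,1)\le12K^2H^2\left(\frac{2K\,(6K^2/\theta)^{M-1}\,\eta}{\epsilon}\right)^{\alpha}.$$

Neither the dimension nor $L^H$ appears, and $\alpha$ does not depend on the horizon. The model may be inaccurate far from the trajectory, provided that $w$ is correspondingly large there.

### 3.3 Smooth Generalization

For smooth controllable systems, the required models can be built from the data. No oracle is assumed.

**Theorem 3 (Polynomial sample complexity).** For every $p\ge1$ and $\lambda\in(0,1]$, there are $\alpha\in(0,1]$ and $C$, both independent of $\gamma$, such that pessimistic DMG achieves
$$\mathcal R_n(\mathcal F_p;\epsilon,\lambda)\le CH^2\left(\frac{(\log n/n)^{k/D}}{\epsilon}\right)^{\alpha}.$$
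For $p=1$, any $\alpha\in(0,1]$ with $(1-\lambda)L^\alpha<1$ is allowed. If $\mathcal A_0$ is the cube and $n\ge C$, a single model suffices.

When $\mathcal A_0$ is finite, the data need not determine even the direction in which a perturbation moves the state. The theorem still holds. The policy discards wrong models during the episode, and each one multiplies the tracking error by only a constant.

The next theorem gives the exact effect of both parameters of DMG. To see the role of the radius, we let it shrink with $n$.

**Theorem 4 (Minimax exponent).** Let $m\ge d\ge2$. Fix $\gamma$, $\lambda\in[0,1)$ and $\zeta\in[0,1]$, and put $\epsilon=\epsilon_0\eta_n^{\zeta}$. As $n\to\infty$,
$$\mathcal R_n(\mathcal F_1;\epsilon,\lambda)=\eta_n^{\ \min\{1,\ (1-\zeta)\alpha_\lambda+\zeta\alpha_0\}+o(1)}.\tag{2}$$
Learners with no restriction on their policies have minimax regret $\eta_n^{1+o(1)}$.

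Both ingredients are needed. If $\lambda=0$, or if the radius is only of the order of the model error ($\zeta=1$), the exponent is $\alpha_0=O(1/H)$. Both may also be mild. Any fixed radius, together with $\lambda\ge1-1/(\gamma L)$, gives the same exponent as unrestricted generalization. For example, the value $\lambda=0.25$ used in [1] is enough at every horizon when $L\le4/3$.

### 3.4 Worst-case Generalization

We now drop smoothness of the dynamics off the data. The learner has one prediction of what a perturbation does. Its error is bounded relative to the size of the perturbation and is otherwise arbitrary.

**Definition 4.** Let $\mathcal A_0$ be finite and $\theta\in(0,1)$. An instance of $\mathcal W_\theta$ is a system together with a continuous matrix field $G(s,a)$ and a number $\kappa\in[0,K]$, both revealed to the learner. For every $a\in\mathcal A_0$:

1. the derivatives of $f(\cdot,a)$ and $r(\cdot,a)$ of orders $1,\dots,k$ have norm at most $K$;
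2. $\|f(s,a+u)-f(s,a)-G(s,a)u\|\le\kappa\|u\|$ whenever $\|u\|\le\epsilon_0$;
3. for all $s,x$, some $u$ with $\|u\|\le K\|s-x\|$ satisfies
$$\|f(s,a)+G(s,a)u-f(x,a)\|+\kappa\|u\|\le\theta\|s-x\|.$$

For instance, if $G=I$, then the third condition holds with $\theta=\kappa L$.

**Theorem 5 (Sharp threshold).** Let $d\ge3$, $m\ge2$ and $\lambda\in[0,1)$, and put
$$\lambda_c=\frac{\log L}{\log(L/\theta)}.$$

1. Formula (2) holds for $\mathcal W_\theta$, with $\alpha_{\lambda,\theta}$ in place of $\alpha_\lambda$.
2. If $\lambda>\lambda_c$, the bound of Theorem 3 holds for $\mathcal W_\theta$, with some $\alpha>0$ independent of $\gamma$.
3. If $\lambda<\lambda_c$, then $\mathcal R_n(\mathcal W_\theta;\epsilon,\lambda)\ge cH\eta_n^{C/H}$ for every $\epsilon\le\epsilon_0$.

The upper bounds are attained by pessimistic DMG with $M=1$.

Thus a stationary DMG policy learns with polynomially many samples above $\lambda_c$. Below $\lambda_c$ no mild learner does, whatever memory or randomization its policy uses.

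### 3.5 Overall Algorithm

For $\mathcal F_p$, the algorithm uses a small constant $\kappa$, chosen in Appendix A.3.

1. Collect the systems in $\mathcal F_p$ that agree with the data.
2. Choose among them a maximal list $f_1,\dots,f_M$ whose action Jacobians are more than $\kappa/2$ apart in the supremum norm on $\mathcal S\times\mathcal A_0$. Let $\hat r$ be the reward of the first system.
3. Set $w=C(\log n/n)^{k/D}$, and replace $\epsilon$ by $\epsilon'=\min\{\epsilon,\kappa/(2K)\}$.
4. Iterate $\mathcal T$ to its fixed point and deploy $\hat\pi$.

For $\mathcal W_\theta$, take any system in the class that agrees with the data, with in-sample dynamics $\hat f$ and reward $\hat r$. For $a\in\mathcal A_0$, let $f_1(s,a+u)$ be the projection of $\hat f(s,a)+G(s,a)u$ onto $\mathcal S$, and set $\hat r(s,a+u)=\hat r(s,a)$. Use the same $w$, keep the radius $\epsilon$, and apply step 4.

## 4 Discussions and Related Work

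**Policy constraints, compared by their statistical cost.** Table 1 summarizes Theorem 4. Its first column is the ideal pursued by support-constrained and in-sample methods [2, 3]. DMG [1], budgets on counterfactual decisions [4], and later neighborhood methods [5] relax the constraint in order to improve on the data. To our knowledge, it was not known that relaxing it can reduce the cost of the same benchmark from exponential to polynomial.

*Table 1: Exponent of $\eta_n$ in the minimax regret over $\mathcal F_1$.*

| In-sample | Radius of order $\eta_n$ | Fixed radius, rate $\lambda$ | Unrestricted |
|---|---|---|---|
| $\alpha_0$ | $\alpha_0$ | $\min\{1,\alpha_\lambda\}$ | $1$ |

**Lipschitz systems and compounding error.** Classical bounds either assume $\gamma L<1$ [6] or have constants that grow like $L^H$ [7]. Recent work on fitted Q-iteration also notes that expansive dynamics can destroy Lipschitz continuity of the optimal value [8]. The number $\alpha_0$ is known as the critical Hölder exponent of value functions [9]. Theorem 4 shows that mild generalization replaces $\gamma$ by $\gamma(1-\lambda)$ in this exponent.

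The closest earlier work is that of Simchowitz, Pfrommer and Jadbabaie [10], who prove exponential compounding error when learning from a deterministic expert. We borrow their device of hiding a regression problem in the first step and letting the dynamics amplify its error. Their obstruction is the narrowness of expert data. For imitation, stabilizing controllers [11], action chunking and exploratory data [12] can remove compounding error under suitable conditions. Our lower bound holds under uniform coverage, and it disappears when the same data are used by a slightly larger policy class.

**Connection to robust and networked control.** The minimum in Definition 3 is robust dynamic programming [13], and our analysis uses the idea of tracking within a tube [14]. Discarding controllers one after another comes from switching adaptive control [15]. Critical rates resembling (1) govern estimation and control of known linear systems over lossy links [16, 17]. Ranade and Sahai [18] study the limits imposed by a random actuation gain. Our contribution is to show that such rates are the exact statistical exponents of offline RL for unknown nonlinear systems, and that the DMG backup attains them.

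## 5 Conclusion and Limitations

In smooth deterministic control, staying inside the data can make the in-sample optimum exponentially expensive to reach. Under local controllability, doubly mild generalization removes this cost. Under full actuation, equation (2) says how much each of its two parameters contributes.

The lower bounds are worst-case, and we do not address process noise. They restrict the executed policy, so the bounds for $\lambda<1$ do not apply to an actor that leaves the data at every step, as the practical actor of [1] may. The underlying need is slack between the benchmark's actions and the learner's. When $\mathcal A_0$ is a cube, one could also obtain it by weakening the benchmark to a smaller cube.

Our algorithm is model-based, and we make no computational or empirical claim for it. The rates in $n$ suffer from the curse of dimension. For finite $\mathcal A_0$, the constant in Theorem 3 is exponential in the list size $M$, which is itself very large. For $p>1$, we have not determined the optimal exponent.

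## Appendix A. Proofs

### A.1 Lower Bounds and Proof of Theorem 1

All lower bounds come from one construction. We first need a random generalization error against which no choice of correction can gamble successfully.

**Lemma 2.** For every $\vartheta\in(0,1)$ there is a random $B\in\mathbb C$ with $|B-1|=\vartheta$ such that
$$\mathbb E|v+Bu|^\alpha\ge\vartheta^\alpha|v|^\alpha\qquad\text{for all }u,v\in\mathbb C,\ \alpha>0.$$

*Proof.* Draw $\omega$ from the harmonic measure of the unit disc seen from $-\vartheta$, and set $B=1+\vartheta/\omega$. Since $|\omega|=1$, we have $|v+Bu|=|(v+u)\omega+\vartheta u|$. The $\alpha$-th power of the right side is subharmonic in $\omega$. Its mean is therefore at least its value at $\omega=-\vartheta$, which is $\vartheta^\alpha|v|^\alpha$. ∎

**Proposition 1.** Let $\lambda<1$ and $\epsilon_0\eta_n\le\epsilon\le\epsilon_0$. Consider either case:

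- **(S)** $\mathcal F=\mathcal F_1$, $m\ge d\ge2$, and $\alpha=\alpha_\lambda$;
- **(W)** $\mathcal F=\mathcal W_\theta$, $d\ge3$, $m\ge2$, and $\alpha=\alpha_{\lambda,\theta}$.

Then, for some $c\in(0,1)$,
$$\mathcal R_n(\mathcal F;\epsilon,\lambda)\ge c\eta_n+c(1-\lambda)H\,(c\eta_n/\epsilon)^{\alpha}\epsilon^{\alpha_0}.\tag{3}$$
In case (S), the bound $c\eta_n$ also holds for unrestricted policies.

*Proof.* **Step 1: ingredients.** Write $s=(z,y,\dots)$. In (S), $z$ is one real coordinate. In (W), $z$ is a pair of coordinates, viewed as a complex number.

Fix a smooth $\psi:\mathbb R\to[0,\pi/2]$ that equals $0$ for $y\le1/4$ and $\pi/2$ for $y\ge1/2$. Put $\chi=\cos\psi$. Choose $z_0>0$ with $6z_0\max\{L,\|\psi'\|_\infty\}\le1$. Let $\phi(z)=\varphi(|z|)z/|z|$, where $\varphi$ is smooth and
$$\varphi(t)=Lt\ \text{ for }t\le z_0,\qquad0\le\varphi'\le L,\qquad\varphi\le2Lz_0.$$
Then $\phi$ is smooth and $L$-Lipschitz. Choose $b>0$ with $b\operatorname{diam}\mathcal A\le1/4$ and $4b/(L-1)\le z_0$, and set
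$$\bar z=\frac{4b\epsilon}{L-1}\le z_0.$$

There are a unit vector $\xi$ and distinct points $a^+,a^-\in\mathcal A_0$ that both minimize $\langle\xi,a\rangle$ over $\mathcal A_0$. Indeed, since $m\ge2$, we can take the inner normal of a facet of the convex hull, or a normal to the hull if it has no interior.

Let $h=c_1n^{-1/D}$, and pack the region $\{y\ge1/2\}$ with disjoint cubes of side $h$, called cells. The core of a cell is the concentric cube of half the side. For each cell $i$, choose smooth functions $g_i^\pm(s,a)\in[0,1]$ that:

- equal $1$ when $s$ is in the core and $a=a^\pm$;
- vanish unless $s$ is in the cell and $\|a-a^\pm\|\le h$;
- have derivatives of each order $l\le k$ bounded by $Ch^{-l}$.

For small $c_1$, the supports of $g_i^+$ and $g_i^-$ are disjoint, and a data point falls in their union with probability at most $1/(2n)$.

Draw independent uniform signs $\sigma_i$, and put $g=\sum_ig_i^{\sigma_i}$ and $\tau=c_2h^k$. Choose $c_2$ so small that $\tau\le\bar z$ and the derivatives of $\tau g$ of orders $1,\dots,k$ have norm at most $b/2$. Then $\tau$ is a constant multiple of $\eta_n$. Define
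$$\Phi(s,a)=\chi(y)\phi(z)+\tau\big(1-\chi(y)-g(s,a)\big),$$
$$r(s,a)=\tfrac12-\tfrac18\chi(y)|z|^2-\tau\big(1-\chi(y)-g(s,a)\big).$$
Since $g$ is supported where $\chi=0$, we have $0\le r\le1/2$ and $|\Phi|\le1/2$.

Where $y\le1/2$, the derivative of $\Phi$ along a state direction $v$ has modulus at most
$$L|v_z|\cos\psi+\tfrac L2|v_y|\sin\psi\le L\sqrt{|v_z|^2+v_y^2/4}.\tag{4}$$
Where $y\ge1/2$, it has modulus at most $b\|v\|/2$.

**Step 2: the systems.** In (S), let $P$ be a $d\times m$ matrix with orthonormal rows and first row $\xi^\top$. Put
$$f(s,a)=\Phi(s,a)e_1+bP(a-a^+).$$
This maps into $\mathcal S$ and is $L$-Lipschitz in $s$ by (4). Its action Jacobian is within $b/2$ of $bP$, so it has a right inverse of norm at most $2/b$. Hence the system is in $\mathcal F_1$ for large $K$.

In (W), fix $0<\delta<\min\{\theta,1/4\}$ and put $\vartheta=(\theta-\delta)/L$. Let $B_0,B_1,\dots$ be independent copies of the variable in Lemma 2. Set $B(y)=B_t$ on $[\delta^t/2,\delta^t]$, and $B(y)=1$ elsewhere. For $a\in\mathcal A_0$ and $\|u\|\le\epsilon_0$, put
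$$f(s,a+u)=\big(\Phi(s,a)+bB(y)(u_1+\mathrm iu_2),\ \delta y,\ 0,\dots,0\big).$$
Take $Gu=(b(u_1+\mathrm iu_2),0,\dots,0)$ and $\kappa=b\vartheta$. By (4), $f(\cdot,a)$ is $L$-Lipschitz. Conditions 1 and 2 of Definition 4 hold for large $K$. For condition 3, choose $u$ to cancel $\Phi(s,a)-\Phi(x,a)$. Then $\|u\|\le(L/b)\|s-x\|$, and the left side of the condition is at most $(\delta+\vartheta L)\|s-x\|=\theta\|s-x\|$.

In both cases, let $d_0$ be uniform on the cores. From time $1$ on we have $y\le1/4$, so $\chi=1$ and $g=0$. From core $i$, the action $a^{\sigma_i}$ earns $1/2$ and leads to $z=0$. Playing $a^+$ afterwards keeps $z=0$. The benchmark thus earns the maximal reward $1/2$ at every step, and the regret is a sum of nonnegative losses. It suffices to bound its average over the random system.

**Step 3: the first action.** With probability at least $1/2$, the data miss the supports of $g_i^\pm$ for the initial cell $i$. On this event, $\sigma_i$ is independent of the data, the initial state and the first action. That action lies in at most one of the two supports. Hence $g=0$ at the first step with probability at least $1/4$, and then the policy loses $\tau$. This gives the term $c\eta_n$, for any policy.

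For a mild policy, the same argument shows that, with probability at least $(1-\lambda)/4$, the first action is in-sample and has $g=0$. Define $Z_t=(z_t)_+$ in (S) and $Z_t=|z_t|$ in (W). On this event $Z_1\ge\tau$. We condition on it from now on.

**Step 4: escape from the correctable range.** For $t\ge1$, the choice of $\xi$ in (S) and the definition of $f$ in (W) give
$$Z_{t+1}\ge L\min\{Z_t,z_0\}-2b\epsilon\,\mathbf 1\{\text{the action is outside }\mathcal A_0\}.\tag{5}$$
Let $T$ be the first time $t\ge1$ with $Z_t\ge\bar z$, and put $X_t=\min\{Z_t,2L\bar z\}$. Before time $T$, an in-sample action gives $X_{t+1}\ge LX_t$.

Consider any other action before time $T$. In (S) we use only $X_{t+1}\ge0$, and we put $\theta'=0$. In (W), the cap is inactive because $Z_{t+1}\le L\bar z+2b\epsilon\le2L\bar z$. Moreover $y_t\in[\delta^t/2,\delta^t]$, so the step uses $B_t$. This variable is independent of the data, the history and the current action. Lemma 2 shows that the conditional mean of $X_{t+1}^{\alpha'}$ is at least $(\theta'X_t)^{\alpha'}$ for every $\alpha'>0$, where $\theta'=\theta-\delta$.

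Take $\alpha'=\alpha_{\lambda,\theta'}$. The action is outside $\mathcal A_0$ with probability at most $\lambda$, and $\theta'<L$. By (1), the process $\gamma^{t\wedge T}X_{t\wedge T}^{\alpha'}$ is a submartingale. Therefore
$$\gamma\tau^{\alpha'}\le(2L\bar z)^{\alpha'}\,\mathbb E\gamma^{t\wedge T}.$$
Letting $t\to\infty$ gives $\mathbb E\gamma^T\ge\gamma(c\eta_n/\epsilon)^{\alpha'}$.

**Step 5: no recovery.** We have $2b\epsilon=(L-1)\bar z/2$. So while $Z_t\in[\bar z,z_0]$, inequality (5) gives
$$Z_{t+1}-\bar z/2\ge L(Z_t-\bar z/2).$$
It also shows that $Z_t\ge z_0$ implies $Z_{t+1}\ge z_0$. Thus $Z_t\ge z_0$ for all $t\ge T+N$, where $N=\lceil\log_L(2z_0/\bar z)\rceil$. Each of these steps loses at least $z_0^2/8$. Since $\gamma>1/L$ and $\alpha_0<1$,
$$\gamma^N\ge\gamma\big(\bar z/(2z_0)\big)^{\alpha_0}\ge c\,\epsilon^{\alpha_0}.$$

The expected loss after the first step is at least $\frac{1-\lambda}4\cdot\frac{z_0^2}{8}H\gamma^N\,\mathbb E\gamma^T$. This proves (3) with $\alpha'$ in place of $\alpha$. In (S) the two are equal. In (W) the constants do not depend on $\delta$, and we let $\delta\to0$. ∎

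**Proof of Theorem 1.** For $\lambda=0$ the policy class does not depend on $\epsilon$. Apply (3) with $\epsilon=\epsilon_0$, and use $c^{\alpha_0}\ge c$. For the last claim, regret below $cH/2$ forces $n\ge2^{D/(k\alpha_0)}$. Finally, $\log(1/\gamma)\le1/(H-1)$ gives $1/\alpha_0\ge(H-1)\log L$. ∎

### A.2 Proofs for Pessimistic DMG

**Proof of Lemma 1.** The sets $U(s,j,a)$ are compact and vary continuously, because they are balls with continuous centers and radii, intersected with a convex set containing the centers. By Berge's maximum theorem, $\mathcal T$ preserves continuity. Maxima, minima and convex combinations are nonexpansive in the supremum norm, so $\mathcal T$ is a $\gamma$-contraction.

During deployment, the model $f_{j^*}$ is never discarded, so $j\le j^*$ at all times. By Assumption 1, the true next state and the updated index lie in $U(s,j,a)$, and $\underline r\le r$. Hence
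$$\hat V(s,j)\le\mathbb E\big[r(s,a)+\gamma\hat V(s',j')\big],$$
and iterating proves the claim. The same inequality holds if the first maximizer is always played, since $\mathcal A_0\subseteq\mathcal A_\epsilon$. ∎

To bound $\hat V$ from below, we use a game that starts at $(x_0,1)$. At each step, a coin shows heads with probability $\lambda$. A player then chooses an action, from $\mathcal A_\epsilon$ on heads and from $\mathcal A_0$ on tails, and receives $\underline r$. An adversary chooses the next pair from $U$. The player is only a device of the proof, and may know $f$ and the trajectory $(x_t,a_t)$.

The *error* at time $t$ is $\|s_t-x_t\|$. The *deficit* is $r(x_t,a_t)$ minus the player's reward, and is always at most $1$. We divide time into windows of $p$ steps.

**Lemma 3 (Tracking).** Let $0<\theta<1\le\bar L\le C_0$ and $0<\rho\le1$. Say that a window starting with error $e$ is *controlled* if, whatever the adversary does:

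- every deficit in the window, and the final error, are at most $C_0e+\eta'$;
- if the index does not change, the final error is at most $\bar Le+\eta'$;
- if, in addition, $e\le\rho$ and all $p$ coins show heads, the final error is at most $\theta e+\eta'$.

Put $\bar\eta=(C_0/\theta)^{M-1}\eta'$.

**(a)** Suppose that some strategy controls every window with $e\le\rho$. If $\alpha\in(0,1]$ and $(1-\lambda^p)\bar L^\alpha+\lambda^p\theta^\alpha\le1$, then
$$R-\hat V(x_0,1)\le2C_0H^2(\bar\eta/\rho)^\alpha.$$

**(b)** Suppose that $p=1$, $\bar L=L$, $\lambda<1$, and some strategy controls every window. If $0<\beta<\alpha_0$ and $\beta\le\alpha<\alpha_{\lambda,\theta}$, then
$$R-\hat V(x_0,1)\le C'\big(\bar\eta+\bar\eta^{\alpha}\rho^{\beta-\alpha}\big),$$
where $C'$ may depend on $\gamma,\alpha,\beta$ but not on $\bar\eta$ or $\rho$.

*Proof.* Let the adversary always choose a minimizer of $\hat V$. The fixed-point equation gives $\hat V(s,j)\ge\mathbb E[\underline r+\gamma\hat V(s',j')]$ for any choice of the player. So $R-\hat V(x_0,1)$ is at most the expected discounted sum of the deficits.

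Define a process that depends only on the coins, by $E_0=\bar\eta$ and
$$E_{i+1}=\begin{cases}\theta E_i+\bar\eta&\text{if }E_i\le\rho\text{ and window }i\text{ has only heads},\\ \bar LE_i+\bar\eta&\text{otherwise.}\end{cases}$$
Once this process exceeds $\rho$, it stays above $\rho$.

Let $e_i$ and $j_i$ be the error and the index at the start of window $i$. Put $\tilde e_i=(C_0/\theta)^{M-j_i}e_i$. If the index increases during a controlled window, the weight falls by a factor of at least $C_0/\theta$, so $\tilde e_{i+1}\le\theta\tilde e_i+\bar\eta$. If it does not, the other two conditions apply. By induction, $e_i\le\tilde e_i\le E_i$ as long as all earlier windows were controlled. If window $i$ is also controlled, each deficit in it is at most $2C_0E_i$.

(a) Put $Y_i=\min\{1,E_i/\rho\}^\alpha$. If $E_i\le\rho$, all windows up to $i$ are controlled. If $E_i>\rho$, then $Y_i=1$. In both cases each deficit in window $i$ is at most $2C_0Y_i$.

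Subadditivity of $x^\alpha$ and the condition on $\alpha$ give $\mathbb EY_{i+1}\le\mathbb EY_i+(\bar\eta/\rho)^\alpha$. Hence $\mathbb EY_i\le(i+1)(\bar\eta/\rho)^\alpha$. Step $t$ lies in a window $i\le t$, and $\sum_t(t+1)\gamma^t=H^2$. This proves (a).

(b) Define the increasing function
$$\Psi(E)=\min\{\rho^{\beta-\alpha}E^\alpha,\ E^\beta\}.$$
The first term attains the minimum for $E\le\rho$, and the second for $E\ge\rho$. Since $\alpha<\alpha_{\lambda,\theta}$ and $\beta<\alpha_0$, there are $\delta>0$ and $q<1$ with
$$\gamma(1+\delta)^\alpha\big[(1-\lambda)L^\alpha+\lambda\theta^\alpha\big]\le q,\qquad\gamma(1+\delta)^\beta L^\beta\le q.$$
For every $x\ge0$ we have $x+\bar\eta\le\max\{(1+\delta)x,(1+1/\delta)\bar\eta\}$. Treating the cases $E_t\le\rho$ and $E_t>\rho$ separately gives
$$\gamma\,\mathbb E[\Psi(E_{t+1})\mid E_t]\le q\Psi(E_t)+\Psi\big((1+1/\delta)\bar\eta\big).$$
Summing, $\sum_t\gamma^t\mathbb E\Psi(E_t)\le C'\bar\eta^\alpha\rho^{\beta-\alpha}$.

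Each deficit is at most $2C_0\min\{1,E_t\}$. If $\alpha\le1$, then $\min\{1,E\}\le\Psi(E)$, and we are done. If $\alpha>1$, put $W_t=E_t\mathbf 1\{E_t\le\rho\}$. Since $\beta<1$, we have $\min\{1,E_t\}\le\Psi(E_t)+W_t$. Moreover
$$\gamma\,\mathbb EW_{t+1}\le\gamma\big[(1-\lambda)L+\lambda\theta\big]\mathbb EW_t+\bar\eta,$$
and the coefficient is below $1$ because $\alpha_{\lambda,\theta}>1$. Hence $\sum_t\gamma^t\mathbb EW_t\le C'\bar\eta$. ∎

**Proof of Theorem 2.** Take $p=1$ and $\rho=\epsilon/K$, and suppose that the error is $e\le\rho$. The player uses the action of Assumption 2 on heads, and $a_t$ on tails. The next error is at most:

- $Le+2\eta$ on tails;
- $\theta e+2\eta$ on heads, if the index is kept;
- $(\theta+2K^2)e+2\eta$ on heads, if the index increases.

Since $\underline r\ge r-2w-4K\Delta$, the deficit is at most
$$K(e+Ke)+2\eta+4K^2e\le6K^2e+2\eta.$$
Apply Lemma 3(a) with $\bar L=L$, $C_0=6K^2$ and $\eta'=2\eta$, and then Lemma 1. ∎

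### A.3 Proofs under Smooth Generalization

We begin with a standard sampling bound.

**Lemma 4.** Let $h=C(\log n/n)^{1/D}$. With probability at least $1-n^{-k}$, the following holds. If a function $g$ on $\mathcal S\times\mathcal A_0$ vanishes at the data, and $g$ and its derivatives up to order $k$ are bounded by $2K$, then
$$|g|\le Ch^k,\qquad\|\nabla g\|\le Ch^{k-1}.$$
Derivatives are taken in the $D$ continuous variables.

*Proof.* We may assume that $h$ is small. By a union bound over a grid, with the stated probability every point is within $h$ of a data point.

Fix a point $x$, and a cube $\Omega\ni x$ of side $Ah$ inside the domain. Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $k-1$. Then $|P|\le C(Ah)^k$ at the data points in $\Omega$, and every point of $\Omega$ is within $Ch$ of such a data point. Markov's inequality for polynomials gives $\sup_\Omega\|\nabla P\|\le C\sup_\Omega|P|/(Ah)$. Hence
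$$\sup_\Omega|P|\le C(Ah)^k+(C/A)\sup_\Omega|P|.$$
For a large constant $A$ this gives $\sup_\Omega|P|\le Ch^k$. Both claims follow, since $P$ and $g$ have the same value and gradient at $x$. ∎

The failure event adds at most $Hn^{-k}$ to the expected regret, which is absorbed in all our bounds. We work on its complement and put $\eta=C(\log n/n)^{k/D}$.

**Lemma 5.** For $\kappa\in(0,1]$, the list of Section 3.5 satisfies Assumption 1 with radius $\epsilon'$ and $w=\eta$. Its size is bounded independently of $n$ and $\gamma$. If $\mathcal A_0$ is the cube, then $M=1$ for large $n$.

*Proof.* The action Jacobians of systems in $\mathcal F_p$ are uniformly bounded and $K$-Lipschitz. By the Arzelà–Ascoli theorem, any $\kappa/2$-separated family of them has bounded size.

By Lemma 4, applied to each coordinate, every system that agrees with the data is within $\eta$ of the truth on $\mathcal S\times\mathcal A_0$. The bounds $\eta+2K\Delta$ follow.

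The true system agrees with the data. By maximality of the list, its action Jacobian is within $\kappa/2$ of that of some $f_{j^*}$ on $\mathcal S\times\mathcal A_0$. Taylor's theorem at the nearest in-sample action gives, for $\Delta\le\epsilon'$,
$$\|f_{j^*}-f\|\le\eta+\tfrac\kappa2\Delta+K\Delta^2\le\eta+\kappa\Delta.$$
For the cube, Lemma 4 also bounds the differences of action Jacobians by $Ch^{k-1}$, which is eventually below $\kappa/2$. ∎

**Proof of Theorem 3.** Let $(x_t,a_t)$ be an optimal in-sample trajectory from any initial state. Put $\rho=\epsilon'/(KL^p)\le\kappa$. Until $\kappa$ is chosen at the end, the constants below do not depend on it.

Consider a window that starts at time $t$, in state $s$, with index $j$ and error $e$. Let $\mathbf a=(a_t,\dots,a_{t+p-1})$, and let $F_j$ be the $p$-step map of $f_j$. If $e>\rho$, set $\mathbf u=0$. Otherwise use the right inverse in Definition 2 to solve
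$$\partial_{\mathbf a}F_j(s,\mathbf a)\,\mathbf u=F_j(x_t,\mathbf a)-F_j(s,\mathbf a),\qquad\|\mathbf u\|\le KL^pe\le\epsilon'.$$
In this case, Taylor's theorem and the in-sample accuracy of $f_j$ give
$$\|F_j(s,\mathbf a+\mathbf u)-x_{t+p}\|\le Ce^2+C\eta.\tag{6}$$
At step $t+i$, the player uses $a_{t+i}+u_i$ on heads and $a_{t+i}$ on tails.

Whatever the coins and the adversary do, each next state is within $C(\eta+\|\mathbf u\|)$ of $f(s_{t+i},a_{t+i})$. So all errors and deficits in the window are at most $C_0e+C\eta$, for a constant $C_0\ge L$.

Suppose that $e\le\rho$, all coins show heads, and the index is kept. Then each next state is within $\eta+\kappa\|\mathbf u\|$ of the prediction of $f_j$. Since $f_j$ is $K$-Lipschitz, the final state is within $C(\eta+\kappa e)$ of $F_j(s,\mathbf a+\mathbf u)$. By (6) and $e\le\kappa$, the final error is at most $C\kappa e+C\eta$.

For small $\kappa$, every window is therefore controlled, with $\bar L=C_0$, $\theta=C\kappa$ and $\eta'=C\eta$. If $p=1$ we may take $\bar L=L$, because the action is in-sample unless the coin shows heads and $e\le\rho$.

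Choose $\alpha\in(0,1]$ with $(1-\lambda^p)\bar L^\alpha<1$. Then choose $\kappa$ so small that
$$(1-\lambda^p)\bar L^\alpha+\lambda^p\theta^\alpha\le1.$$
Neither choice involves $\gamma$. Now $M$ is bounded and $\rho\ge c\epsilon$. Lemmas 1, 3(a) and 5 give the theorem. ∎

**Proof of Theorem 4.** The lower bounds follow from Proposition 1.

For the upper bound, take $0<\beta<\alpha_0$ and $\beta\le\alpha<\alpha_\lambda$. Choose $\kappa$ in the preceding proof so small that $\alpha<\alpha_{\lambda,\theta}$. Lemma 3(b) applies with $\bar\eta=\eta_n^{1+o(1)}$ and $\rho\ge c\eta_n^\zeta$. It bounds the regret by
$$\eta_n^{\min\{1,(1-\zeta)\alpha+\zeta\beta\}+o(1)}.$$
Letting $\alpha\uparrow\alpha_\lambda$ and $\beta\uparrow\alpha_0$ proves (2). An unrestricted learner can use $\zeta=0$ and $\lambda$ close to $1$, which gives exponent $1$. ∎

### A.4 Proofs under Worst-case Generalization

**Proof of Theorem 5.** Projection onto $\mathcal S$ does not increase the distance to any point of $\mathcal S$. By Lemma 4 and Definition 4, the model of Section 3.5 therefore satisfies Assumption 1 with $M=1$ and $w=\eta$. It also satisfies Assumption 2 along every in-sample trajectory.

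*Part 1.* Use the strategy from the proof of Theorem 2, and play $a_t$ whenever $e>\rho=\epsilon/K$. Since $w=\eta$ everywhere, this controls every window. Lemma 3(b), with $\alpha\uparrow\alpha_{\lambda,\theta}$ and $\beta\uparrow\alpha_0$, gives the upper bound. Proposition 1 gives the lower bound.

*Part 2.* Put $\mu=(1-\lambda)\log L+\lambda\log\theta$. This is the derivative of $(1-\lambda)L^\alpha+\lambda\theta^\alpha$ at $\alpha=0$, where that expression equals $1$. If $\lambda>\lambda_c$, then $\mu<0$. So the expression is at most $1$ for some $\alpha\in(0,1]$ that does not depend on $\gamma$, and Theorem 2 applies.

*Part 3.* If $\lambda<\lambda_c$, then $\mu>0$. Jensen's inequality in (1) gives $\gamma e^{\mu\alpha_{\lambda,\theta}}\le1$. Using $\gamma>1/L$,
$$\alpha_{\lambda,\theta}\le\frac{\log(1/\gamma)}{\mu}\le\frac{L}{\mu H}.$$
Decreasing $\epsilon$ only shrinks the policy class, so it suffices to take $\epsilon=\epsilon_0$. Since $\epsilon_0\le1$ and $\alpha_{\lambda,\theta}\ge\alpha_0$, inequality (3) gives
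$$\mathcal R_n(\mathcal W_\theta;\epsilon,\lambda)\ge c(1-\lambda)H(c\eta_n)^{L/(\mu H)}\ge c'H\eta_n^{L/(\mu H)}.\qquad∎$$
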